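\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fid}{F}

\title{\bf The order 2 quantum Wasserstein distance is semidefinite representable exactly up to dimension three}
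\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order $2$ quantum Wasserstein distance is an optimization problem over separable states, and it can be approximated by the moment-SOS hierarchy. We determine when a finite semidefinite program computes it exactly. For states on $\C^n$ with $n\le 3$, the first relaxation of the hierarchy is always exact, although the separable states of two qutrits have no semidefinite representation. For $n\ge4$, no semidefinite program of any size represents the squared distance, and the analogous statement holds for every order $1<p<\infty$. For $n\ge 8$, we classify the monotone, unitarily invariant, semialgebraic costs that give a semidefinite representable transport problem: they are the piecewise convex functions of the overlap. Representable or not, these problems can be solved to accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$.
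\end{abstract}

\section{Introduction}

The Wasserstein distance between two probability vectors is the value of a finite linear program. When probability vectors are replaced by density matrices, linear programs often become semidefinite programs, as happens for the trace distance and the fidelity \cite{Wat18}. This paper asks whether the same is true of optimal transport between ensembles of pure states.

Beatty and Stilck Fran\c{c}a \cite{BF26} define the order $p$ quantum Wasserstein distance $W_p$ by decomposing two states into paired pure states and minimizing the average $p$-th power of the distance within a pair. We take the Frobenius distance between rank-one projectors as the underlying metric. Then $W_2^2$ is the minimum of a linear functional over the separable states with given marginals. T\'oth and Pitrik \cite{TP25} showed that several other proposed distances reduce to this one, and that for qubits it is a function of the fidelity. Miller \cite{Mil26} proved that $W_2$ satisfies the triangle inequality in every dimension.

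Our starting point is the computational study of Chhatoi and Magron \cite{CM25}. They express $W_2^2$ as a generalized moment problem on a product of two spheres, and prove that the moment-sums of squares (moment-SOS) hierarchy converges to it. Magron \cite{Mag25} obtained a rate $O(1/t^2)$ in the relaxation order $t$. In the qubit experiments of \cite{CM25}, the lowest order $t=2$ already appears to be exact. That paper also asks how the computational effort can be reduced, and which other orders $p$ admit convex moment formulations.

General results on separability do not decide whether an exact finite formulation exists. Separability is NP-hard to test \cite{Gur03}. The positive partial transpose (PPT) criterion characterizes it only up to the format $2\times3$ \cite{Wor76}. Building on Scheiderer's counterexamples to the Helton--Nie conjecture \cite{Sch18b}, Fawzi \cite{Faw21} proved that in all larger formats the separable states have no semidefinite representation. However, the transport problem only involves the two marginals and one further linear functional, and a projection of a convex set can be much simpler than the set itself. We show that this projection is representable for qutrits, that it ceases to be so in dimension four, and that it is computationally tractable in all dimensions.

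\paragraph{Outline and contributions.}
Section~\ref{sec:prelim} fixes the definitions and collects the tools we need. Our main result is the following dichotomy.
\begin{itemize}
\item For $n\le3$, both the order $t=2$ moment relaxation and the PPT relaxation are equal to $W_2^2$ for all pairs of states (Section~\ref{sec:exact}). The certificate comes from an alternation argument in the style of Chebyshev.
\item For $n\ge4$ and $1<p<\infty$, the function $W_p^p$ is not semidefinite representable (Section~\ref{sec:nosdp}). This excludes every finite semidefinite formulation, whether or not it comes from a hierarchy. The proof recovers a Motzkin polynomial from the dual transport problem by two successive limits.
\end{itemize}
Section~\ref{sec:class} classifies the representable costs for $n\ge8$, which includes $p=1$, and treats $p=\infty$. Section~\ref{sec:poly} gives the polynomial-time algorithm. Section~\ref{sec:end} contains examples and the questions left open.

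\section{Preliminaries and problem statement}
\label{sec:prelim}

\subsection{Preliminaries on semidefinite representations}

A \emph{spectrahedral shadow} is an affine image of the solution set of a linear matrix inequality. A convex function is \emph{semidefinite representable} if its epigraph is a spectrahedral shadow. No bound is placed on the size of the inequality or on the number of auxiliary variables. We rely on the following known facts.
\begin{itemize}
\item[(F1)] Every convex semialgebraic subset of $\R^2$ is a spectrahedral shadow \cite{Sch18a}. So is the convex hull of finitely many compact spectrahedral shadows \cite{HN09}.
\item[(F2)] Let $C$ be a spectrahedral shadow. There are an integer $k$ and real positive semidefinite $k\times k$ matrices $E_g,F_z$ such that $g(z)=\Tr(E_gF_z)$ for all $z\in C$ and all affine functions $g$ that are nonnegative on $C$. See \cite{GPT13}, or the proof of \cite[Theorem~7]{Faw21}.
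\item[(F3)] If a finite matrix with entries in $[0,\Delta]$ has a factorization $(\Tr(E_iF_j))_{i,j}$ by real positive semidefinite $k\times k$ matrices, then it has one in which all factors have operator norm at most $\sqrt{k\Delta}$ \cite[Theorem~6]{BDP15}.
\item[(F4)] A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is analytic on a dense open subset. A continuous semialgebraic function on $[0,1]$ is H\"older continuous. See \cite{BCR98}.
\item[(F5)] A Hermitian matrix polynomial of degree at most $2$ that is positive semidefinite for all $z\in\R$ can be written as $(U+zV)^*(U+zV)$. This is the matrix Fej\'er--Riesz theorem on the line \cite{RR71}.
\end{itemize}

Fact (F3) implies that factorizations survive pointwise limits. For finite matrices this is the lower semicontinuity of the positive semidefinite rank \cite{FGPRT15}.

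\begin{lemma}\label{lem:limit}
Let $C$ be a spectrahedral shadow, let $Y$ be a set, and let $\pi_\eps:Y\to C$ be maps defined for small $\eps>0$. Let $\cH$ be a family of bounded functions on $Y$. Assume that each $H\in\cH$ is the pointwise limit, as $\eps\to0$, of $g_\eps\circ\pi_\eps$, for some affine functions $g_\eps$ that are nonnegative on $C$. Then there are real positive semidefinite matrices $E_H,F_z$ of a common size such that $H(z)=\Tr(E_HF_z)$ for all $H\in\cH$ and $z\in Y$.
\end{lemma}

\begin{proof}
Take $k$ from (F2), and scale each $H$ so that $H\le1$. Fix finitely many functions $H$ and points $z$. For small $\eps$, the corresponding values $g_\eps(\pi_\eps(z))$ lie in $[0,2]$. By (F2) and (F3), they have a factorization of size $k$ with norms at most $\sqrt{2k}$. Passing to a subsequence, so do the values $H(z)$. The equations $H(z)=\Tr(E_HF_z)$ therefore define closed subsets of a product of compact sets, and these subsets have the finite intersection property. Tychonoff's theorem gives a common solution.
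\end{proof}

\subsection{Quantum Wasserstein distances and their relaxations}

Let $\cD(\C^n)$ be the set of density matrices of size $n$, and let
\[
\X=\{(\x,\y)\in\C^n\times\C^n:\|\x\|=\|\y\|=1\}.
\]
For a Hermitian matrix $A$, we abbreviate $A[\x]=\x^*A\x$.

\begin{definition}
A \emph{transport plan} between $\rho,\nu\in\cD(\C^n)$ is a finite family $\{(\omega_\ell,u_\ell,v_\ell)\}_\ell$ with $\omega_\ell>0$, $(u_\ell,v_\ell)\in\X$, $\sum_\ell\omega_\ell u_\ell u_\ell^*=\rho$ and $\sum_\ell\omega_\ell v_\ell v_\ell^*=\nu$ \cite{BF26}. A \emph{cost} is a continuous nonincreasing function $c:[0,1]\to\R$. We set
\[
T_c(\rho,\nu)=\min\sum_\ell\omega_\ell\,c(|u_\ell^*v_\ell|),
\]
where the minimum runs over all transport plans between $\rho$ and $\nu$.
\end{definition}

Every unitarily invariant function of two pure states is a function of their \emph{overlap} $|\x^*\y|$. In particular,
\[
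f(\x,\y):=\|\x\x^*-\y\y^*\|_F^2=2-2|\x^*\y|^2\quad\text{on }\X .
\]
Hence $W_p^p=T_{c_p}$ with $c_p(r)=(2-2r^2)^{p/2}$. The distance $W_\infty$ is the infimum over plans of $\max_\ell f(u_\ell,v_\ell)^{1/2}$.

\begin{remark}
The formula for $f$ displayed in \cite{CM25} has an entrywise conjugate in place of an adjoint. We use the squared Frobenius norm, which is the cost described in the introduction of \cite{CM25} and used, up to normalization, in \cite{TP25,Mil26}. The two expressions agree on real vectors.
\end{remark}

The epigraph of $T_c$ is
\begin{equation}\label{eq:epi}
\epi T_c=\conv\{(\x\x^*,\y\y^*,c(|\x^*\y|)):(\x,\y)\in\X\}+\R_{\ge0}(0,0,1).
\end{equation}
The convex hull is compact. So the minimum defining $T_c$ is attained, and $T_c$ is the supremum of its affine minorants:
\begin{equation}\label{eq:dual}
\begin{aligned}
T_c(\rho,\nu)=\sup_{\Lambda=\Lambda^*,\ \Gamma=\Gamma^*}\quad&\Tr(\rho\Lambda+\nu\Gamma)\\
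\text{s.t.}\quad&c(|\x^*\y|)-\Lambda[\x]-\Gamma[\y]\ge0\ \text{ on }\X.
\end{aligned}
\end{equation}
We call \emph{slack} any function $\lambda c(|\x^*\y|)-\Lambda[\x]-\Gamma[\y]$, with $\lambda>0$, that is nonnegative on $\X$. Additive constants can be absorbed into $\Lambda$. Through \eqref{eq:epi}, each slack comes from a linear function that is nonnegative on $\epi T_c$.

Let $\cQ(\X)_{2t}$ consist of the polynomials
\[
\textstyle\sum_j|p_j|^2+q_1(1-\|\x\|^2)+q_2(1-\|\y\|^2)
\]
in $\x,\overline\x,\y,\overline\y$, where $\deg p_j\le t$ and $q_1,q_2$ are real-valued of degree at most $2t-2$. The moment relaxation of order $t\ge2$ from \cite{CM25} is
\begin{equation}\label{eq:mom}
\begin{aligned}
W_2^2(\rho,\nu)_t=\min_L\quad&L(f)\\
\text{s.t.}\quad&L:\C[\x,\overline\x,\y,\overline\y]_{2t}\to\C\ \text{ Hermitian linear},\\
&L(\x\x^*)=\rho,\quad L(\y\y^*)=\nu,\quad L\ge0\text{ on }\cQ(\X)_{2t}.
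\end{aligned}
\end{equation}
Its feasible set is compact \cite{CM25}. With $S$ the swap operator on $\C^n\otimes\C^n$, the \emph{PPT relaxation} $W_2^2(\rho,\nu)_{\rm PPT}$ is the minimum of $2-2\Tr(S\tau)$ over all states $\tau$ with marginals $\rho,\nu$ and positive semidefinite partial transpose. Both relaxations are lower bounds on $W_2^2(\rho,\nu)$.

\section{Main results}

\subsection{Exactness of the first relaxation up to dimension three}
\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $n\le3$. For all $\rho,\nu\in\cD(\C^n)$,
\[
W_2^2(\rho,\nu)=W_2^2(\rho,\nu)_2=W_2^2(\rho,\nu)_{\rm PPT}.
\]
In particular, $W_2^2$ is semidefinite representable.
\end{theorem}

The main step is to show that every strict dual inequality follows by Cauchy--Schwarz from a stronger inequality of a special form.

\begin{proposition}\label{prop:frame}
Let $n\le3$, and let $A,B$ be Hermitian matrices such that
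\[
h:=A[\x]\,\|\y\|^2+\|\x\|^2B[\y]>|\x^*\y|^2\quad\text{on }\X.
\]
Then there are $A_0,A_1,B_0,B_1\succeq0$ and $\theta\in(0,\pi/2)$ such that, with $a_i=A_i[\x]$ and $b_i=B_i[\y]$,
\[
h=a_0b_0+a_1b_1\qquad\text{and}\qquad|\x^*\y|\le\cos\theta\sqrt{a_0b_0}+\sin\theta\sqrt{a_1b_1}.
\]
\end{proposition}

\begin{proof}
Call \emph{frame} a quadruple of positive semidefinite matrices with $h=a_0b_0+a_1b_1$. Frames exist: since $h>0$, we can replace $(A,B)$ by $(A+\alpha I,B-\alpha I)$ so that both are positive definite, and take $(A_0,A_1,B_0,B_1)=(A,I,I,B)$. For any frame, $h>0$ implies that
\begin{equation}\label{eq:nonsing}
\begin{gathered}
A_0+A_1\succ0,\qquad B_0+B_1\succ0,\\
A_0,B_1\text{ are not both singular},\qquad A_1,B_0\text{ are not both singular}.
\end{gathered}
\end{equation}

\emph{Step 1: an extremal frame.}
Maximize $s$ over all frames and all $\theta\in[0,\pi/2]$, subject to
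\begin{equation}\label{eq:max}
s|\x^*\y|\le\Phi:=\cos\theta\sqrt{a_0b_0}+\sin\theta\sqrt{a_1b_1}\quad\text{on }\X.
\end{equation}
We can arrange $\Tr A_i=\Tr B_i$ without changing the products $a_ib_i$, and such frames form a compact set. So the maximum is attained, and it is positive. If $s>1$, the proposition follows, after moving $\theta$ slightly if it is an endpoint. Assume from now on that $s\le1$. We will perturb the optimum so that \eqref{eq:max} becomes strict on all of $\X$, which contradicts maximality.

Define the continuous function $\vartheta:\X\to[0,\pi/2]$ by $a_1b_1=h\sin^2\vartheta$. Then
\[
\Phi=\sqrt h\,\cos(\vartheta-\theta).
\]
Let $Z\ne\emptyset$ be the set where equality holds in \eqref{eq:max}. On $Z$ we have $\Phi\le|\x^*\y|<\sqrt h$, so $\vartheta\ne\theta$. Thus $Z$ is the disjoint union of two compact sets $Z_+$ and $Z_-$, according to the sign of $\vartheta-\theta$. It suffices to find a small perturbation that strictly decreases $|\vartheta-\theta|$ on a fixed neighborhood of $Z$, because strict inequality persists outside that neighborhood by compactness.

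If one of $Z_\pm$ is empty, moving $\theta$ does this. So we may assume that both are nonempty, and hence that $0<\theta<\pi/2$.

\emph{Step 2: a parameter for the contact points.}
Put $\tilde A_0=A_0\cos\theta$, $\tilde B_0=B_0\cos\theta$, $\tilde A_1=A_1\sin\theta$, $\tilde B_1=B_1\sin\theta$, and write $\tilde a_i,\tilde b_i$ for the corresponding forms. For $\sigma>0$,
\begin{equation}\label{eq:product}
(\tilde a_0+\sigma\tilde a_1)(\tilde b_0+\tilde b_1/\sigma)
=\Phi^2+\cos\theta\sin\theta\Big(\sqrt{a_0b_1/\sigma}-\sqrt{\sigma a_1b_0}\Big)^2 .
\end{equation}
By \eqref{eq:max}, the matrix
\[
M(\sigma)=\begin{pmatrix}\tilde A_0+\sigma\tilde A_1&-sI\\-sI&\tilde B_0+\tilde B_1/\sigma\end{pmatrix}
\]
is therefore positive semidefinite for $\sigma>0$. Its diagonal blocks are positive definite by \eqref{eq:nonsing}.

For $\sigma\in[0,\infty]$, let $Z(\sigma)$ be the subset of $Z$ where $a_0b_1=\sigma^2a_1b_0$. For $\sigma=\infty$, this equation means $a_1b_0=0$. These sets cover $Z$. If $0<\sigma<\infty$, the equality case of \eqref{eq:product} gives
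\[
Z(\sigma)=\Big\{\Big(\frac{\x}{\|\x\|},\frac{\zeta\y}{\|\y\|}\Big):0\ne(\x,\y)\in\ker M(\sigma),\ |\zeta|=1\Big\}.
\]
A complex vector space with the origin removed is connected. Hence $Z(\sigma)$ meets at most one of $Z_+$ and $Z_-$.

Let $\Sigma_\pm$ be the set of $\sigma\in[0,\infty]$ for which $Z(\sigma)$ meets $Z_\pm$. These sets are nonempty and closed. We enlarge them by endpoints, if necessary, so that
\begin{equation}\label{eq:ends}
\begin{aligned}
0\in\Sigma_+&\iff\det A_0=0,&\qquad\infty\in\Sigma_+&\iff\det B_0=0,\\
0\in\Sigma_-&\iff\det B_1=0,&\qquad\infty\in\Sigma_-&\iff\det A_1=0.
\end{aligned}
\end{equation}
The forward implications hold before the enlargement, since $a_1b_1>0$ on $Z_+$ and $a_0b_0>0$ on $Z_-$. By \eqref{eq:nonsing}, the sets $\Sigma_+$ and $\Sigma_-$ are disjoint. Write $\Sigma=\Sigma_+\cup\Sigma_-$.

\emph{Step 3: $\Sigma$ is finite, and its sign changes at most twice.}
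Consider the polynomial
\[
\chi(\sigma)=\sigma^n\det M(\sigma)=\det\big((\tilde A_0+\sigma\tilde A_1)(\sigma\tilde B_0+\tilde B_1)-s^2\sigma I\big).
\]
Two disjoint nonempty closed sets cannot cover $[0,\infty]$. So some $\sigma\in(0,\infty)$ lies outside $\Sigma$, and $\chi\not\equiv0$. Thus $\chi$ has $2n\le6$ zeros, if we count $\infty$ with multiplicity $2n-\deg\chi$.

The constant coefficient of $\chi$ is $\det(\tilde A_0\tilde B_1)$, and the coefficient of $\sigma^{2n}$ is $\det(\tilde A_1\tilde B_0)$. Hence every point of $\Sigma$ is a zero. Points of $\Sigma\cap(0,\infty)$ are at least double zeros, because $\chi\ge0$ on $(0,\infty)$.

Suppose that the sign changes at least three times along $\Sigma$. The count forces $n=3$ and $\Sigma=\{0,\sigma_1,\sigma_2,\infty\}$. Moreover, $0$ and $\infty$ are simple zeros carrying opposite signs, and $\chi$ has no negative zero. By \eqref{eq:ends}, either $A_0,A_1$ are both singular or $B_0,B_1$ are both singular. Exchanging the two blocks and replacing $\sigma$ by $1/\sigma$ if needed, assume the former. Then $B_0,B_1\succ0$ by \eqref{eq:nonsing}.

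We count the negative eigenvalues of $M(\sigma)$ for $\sigma<0$ using the Schur complement
\[
C(\sigma)=\tilde A_0+\sigma\tilde A_1-s^2\sigma(\sigma\tilde B_0+\tilde B_1)^{-1}.
\]
It is analytic near $0$ and positive semidefinite for $\sigma>0$, and its determinant has a simple zero at $0$. So it has exactly one negative eigenvalue for small $\sigma<0$. The lower diagonal block of $M(\sigma)$ is negative definite there. Hence $M(\sigma)$ has $n+1$ negative eigenvalues.

The same reasoning applies to $C(\sigma)/\sigma$ as a function of $1/\sigma$. As $\sigma\to-\infty$, this matrix has one negative eigenvalue, so $C(\sigma)$ has $n-1$. The lower diagonal block is now positive definite. Hence $M(\sigma)$ has $n-1$ negative eigenvalues. The two counts are incompatible, because $M$ is continuous and nonsingular on $(-\infty,0)$.

\emph{Step 4: the perturbation.}
By Step 3, there is a real quadratic polynomial $q(\sigma)=q_0+q_1\sigma+q_2\sigma^2$ that is negative on $\Sigma_+$ and positive on $\Sigma_-$, with the convention $q(\infty)=q_2$. Indeed, place one root in each gap where the sign changes, and any remaining root at $-1$. Let the frame and the angle evolve for a short time $\eps$ according to
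\[
\dot A_0=-q_0A_1,\quad\dot A_1=q_2A_0,\quad\dot B_0=-q_2B_1,\quad\dot B_1=q_0B_0,\quad\dot\theta=-q_1/2.
\]
This preserves $h=a_0b_0+a_1b_1$. If $A_0$ is singular, then $q_0<0$ by \eqref{eq:ends}, and $A_1$ is positive definite on $\ker A_0$ by \eqref{eq:nonsing}. So $A_0$ becomes positive definite for small $\eps>0$. The same holds for the other three matrices.

For such $\eps$, differentiating $a_1b_1=h\sin^2\vartheta$ gives
\[
2\sqrt{a_0b_0a_1b_1}\;\dot\vartheta=q_2a_0b_1+q_0a_1b_0,
\]
and therefore
\[
\dot\vartheta-\dot\theta=\frac{q(\sigma)}{2\sigma},\qquad\text{where }\sigma=\sqrt{\frac{a_0b_1}{a_1b_0}} .
\]
At time $0$, the products $a_0b_1$ and $a_1b_0$ do not vanish together on $Z$, since $\Sigma$ is finite. So $\sigma$ is a continuous $[0,\infty]$-valued function of $(\eps,\x,\y)$ near $\{0\}\times Z$, and it maps $\{0\}\times Z_\pm$ into $\Sigma_\pm$. It follows that, for a short time, $\vartheta-\theta$ strictly decreases near $Z_+$ and strictly increases near $Z_-$. This is the perturbation required in Step 1.
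\end{proof}

It remains to turn this inequality into a sum of squares. The splitting of $\x^*\y$ below is analogous to the one in the operator space Grothendieck theorem \cite{PS02}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $(\Lambda,\Gamma)$ be feasible in \eqref{eq:dual} for $c=c_2$, and let $\eps>0$. Apply Proposition~\ref{prop:frame} to $A=(1+\eps)I-\Lambda/2$ and $B=-\Gamma/2$, and define $\tilde A_i,\tilde B_i$ as in its proof. By \eqref{eq:product},
\[
\begin{pmatrix}\tilde A_0+z^2\tilde A_1&zI\\zI&\tilde B_1+z^2\tilde B_0\end{pmatrix}\succeq0\qquad\text{for all }z\in\R.
\]
Factor this matrix by (F5), with column blocks $U=(U_1\ U_2)$ and $V=(V_1\ V_2)$. Comparing coefficients gives
\[
\tilde a_0=\|U_1\x\|^2,\quad\tilde b_1=\|U_2\y\|^2,\quad\tilde a_1=\|V_1\x\|^2,\quad\tilde b_0=\|V_2\y\|^2,
\]
and $\x^*\y=m_0+m_1$ with $m_0=(U_1\x)^*V_2\y$ and $m_1=(V_1\x)^*U_2\y$. Therefore
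\begin{equation}\label{eq:sos}
h-|\x^*\y|^2=\frac{\tilde a_0\tilde b_0-|m_0|^2}{\cos^2\theta}+\frac{\tilde a_1\tilde b_1-|m_1|^2}{\sin^2\theta}+|m_0\tan\theta-m_1\cot\theta|^2.
\end{equation}
Lagrange's identity $\|u\|^2\|v\|^2-|u^*v|^2=\sum_{i<j}|u_iv_j-u_jv_i|^2$ writes the first two terms as sums of squared moduli of bilinear forms in $(\x,\y)$. The last term is the squared modulus of a bilinear form in $(\overline\x,\y)$.

Consequently $f-\Lambda[\x]-\Gamma[\y]+2\eps\in\cQ(\X)_4$. Identity \eqref{eq:sos} also says that $A\otimes I+I\otimes B-S$ is a positive semidefinite matrix plus the partial transpose of another one. So both relaxations are at least $\Tr(\rho\Lambda+\nu\Gamma)-2\eps$. Let $\eps\to0$ and take the supremum in \eqref{eq:dual}.
\end{proof}

\subsection{No semidefinite representation from dimension four on}
\label{sec:nosdp}

\begin{theorem}\label{thm:nosdp}
Let $n\ge4$ and $1<p<\infty$. Then $W_p^p$ is not semidefinite representable on $\cD(\C^n)\times\cD(\C^n)$.
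\end{theorem}

We prove a more general criterion. It applies to costs that are, at some point, concave in the overlap $r$ but convex in the trace distance $d=\sqrt{1-r^2}$.

\begin{proposition}\label{prop:nosdp}
Let $c$ be a cost of class $C^3$ near $r_0\in(0,1)$. Put $d_0=\sqrt{1-r_0^2}$ and $\psi(d)=c(\sqrt{1-d^2})$. Assume that $c''(r_0)<0$, that $\psi''(d_0)>0$, and that
\begin{equation}\label{eq:tangent}
\psi(d)>\psi(d_0)+\psi'(d_0)(d-d_0)\quad\text{for all }d\in[0,1]\setminus\{d_0\}.
\end{equation}
Then $T_c$ is not semidefinite representable for $n=4$.
\end{proposition}

The selection and rescaling arguments in Steps 3 and 5 below follow the strategy of \cite{Sch18b,Faw21}. The main work here is to produce suitable nonnegative functions, since a slack has only one term that involves both $\x$ and $\y$.

\begin{proof}
We have $r_0^2\psi''(d_0)=d_0^2c''(r_0)-c'(r_0)/r_0$, so $c'(r_0)<0$. After multiplying $c$ by a positive number and adding a constant, we may assume that
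\[
c(r)=-2r-\kappa(r-r_0)^2+O(|r-r_0|^3),\qquad0<\kappa d_0^2r_0<1.
\]
We write $\langle u,v\rangle=\re(u^*v)$. Suppose that $\epi T_c$ is a spectrahedral shadow.

\emph{Step 1: a slack with many zeros.}
Let $R=\diag(1,1,-1,-1)$ and $D=(I+d_0R)/r_0$, so that $D^{-1}=(I-d_0R)/r_0$. Set
\[
g=c(|\x^*\y|)+D[\x]+D^{-1}[\y].
\]
Functions of this form do not depend on the phase of $\y$. So we work on the compact subset $\X'\subset\X$ where $r:=\x^*\y$ is real and nonnegative. Introduce coordinates $\xi,\eta\in\C^4$ by
\[
\xi+\eta=D^{1/2}\x,\qquad\xi-\eta=D^{-1/2}\y.
\]
Then $r=\|\xi\|^2-\|\eta\|^2$, and the equations $\|\x\|=\|\y\|=1$ become
\begin{equation}\label{eq:sphere}
\|\xi\|^2+\|\eta\|^2-2d_0\langle R\xi,\eta\rangle=r_0,\qquad d_0(R[\xi]+R[\eta])=2\langle\xi,\eta\rangle.
\end{equation}
For $\eta=0$, their solution set is
\[
\Xi=\big\{\sqrt{r_0/2}\,(u,v):u,v\in\C^2,\ \|u\|=\|v\|=1\big\}.
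\]
From \eqref{eq:sphere} we get $r-r_0=2d_0\langle R\xi,\eta\rangle-2\|\eta\|^2$. Thus
\begin{equation}\label{eq:expand}
g=4\|\eta\|^2+c(r)+2r=4\big(\|\eta\|^2-\kappa d_0^2\langle R\xi,\eta\rangle^2\big)+O(\|\eta\|^3).
\end{equation}

The trace norm of $\x\x^*-\y\y^*$ is $2d$, where $d=\sqrt{1-r^2}$. Hence $R[\x]-R[\y]\ge-2d$, and
\[
g\ge\psi(d)+\frac{2-2d_0d}{r_0}=\psi(d)-\psi(d_0)-\psi'(d_0)(d-d_0)\ge0.
\]
If $g=0$, then $r=r_0$ by \eqref{eq:tangent}, and so $\eta=0$ by the first equality in \eqref{eq:expand}. As $\eta\to0$ we have $\|R\xi\|^2\to r_0$, and $\kappa d_0^2r_0<1$. By \eqref{eq:expand} and compactness, there is $\lambda>0$ such that
\begin{equation}\label{eq:growth}
g\ge\lambda\|\eta\|^2\quad\text{on }\X'.
\end{equation}

\emph{Step 2: limits of slacks.}
For real symmetric $4\times4$ matrices $K$ and $P$, define on $\Xi\times\C^4$ the function
\[
H_{K,P}(\xi,w)=\|w\|^2-\kappa d_0^2\langle R\xi,w\rangle^2-2\langle K\xi,w\rangle+P[\xi].
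\]
It is a strictly convex quadratic function of $w$. With $\gamma=\kappa d_0^2/(1-\kappa d_0^2r_0)>0$, its minimizer and its minimum are
\begin{equation}\label{eq:min}
\begin{aligned}
w_K(\xi)&=K\xi+\gamma\langle R\xi,K\xi\rangle R\xi,\\
H_{K,P}(\xi,w_K(\xi))&=P[\xi]-\|K\xi\|^2-\gamma\langle R\xi,K\xi\rangle^2.
\end{aligned}
\end{equation}
Let $\cH$ be the family of those $H_{K,P}$ that are nonnegative on $\Xi\times\C^4$. For one of them, put
\[
g_\eps=\frac{g}{4\eps^2}-\frac{K[D^{1/2}\x]-K[D^{-1/2}\y]}{2\eps}+P[D^{1/2}\x]
=\frac{g}{4\eps^2}-\frac{2\langle K\xi,\eta\rangle}{\eps}+P[\xi+\eta].
\]
Consider points of $\X'$ with $\eps\to0$, $\xi\to\xi'$ and $\eta/\eps\to w$. Then $\xi'\in\Xi$, and $g_\eps\to H_{K,P}(\xi',w)$ by \eqref{eq:expand}. By \eqref{eq:growth}, we have $\|\eta\|=O(\eps)$ wherever $g_\eps\le0$. Taking convergent subsequences shows that
\[
\mu_\eps:=\max\big(0,-\min\nolimits_\X g_\eps\big)\longrightarrow0 .
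\]
By construction, $g_\eps+\mu_\eps$ is a slack.

Now let $Y=(\Xi\cap\R^4)\times[-1,1]^4$, the product of a two-dimensional torus and a cube. Given $(\xi,w)\in Y$, set $\eta=\eps w$, and multiply the two halves of $\xi$ by real scalars $\lambda_1,\lambda_2$ chosen so that \eqref{eq:sphere} holds. At $\eps=0$, these equations read $\lambda_1^2+\lambda_2^2=2$ and $\lambda_1^2=\lambda_2^2$. The implicit function theorem gives solutions tending to $(1,1)$, uniformly on $Y$.

This defines maps $\pi_\eps:Y\to\X'$ that do not depend on $K$ or $P$, and $(g_\eps+\mu_\eps)\circ\pi_\eps\to H_{K,P}$ pointwise. Lemma~\ref{lem:limit} yields a factorization
\[
H(z)=\Tr(E_HF_z)\qquad(H\in\cH,\ z\in Y).
\]

\emph{Step 3: an analytic factorization.}
The pairs $(H,E_H)$ span a finite-dimensional space. Choose $H_1,\dots,H_l\in\cH$ whose pairs span it. For each $z\in Y$, the equations $\Tr(E_{H_j}VV^T)=H_j(z)$ have the solution $V=F_z^{1/2}$. By (F4), they have a semialgebraic solution $V(z)$, which is analytic near some point $(\xi_*,w_*)\in Y$ with $w_*\in(-1,1)^4$. By linearity,
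\begin{equation}\label{eq:analytic}
H(z)=\|E_H^{1/2}V(z)\|_F^2\qquad\text{for all }H\in\cH,\ z\in Y.
\end{equation}

\emph{Step 4: a family that degenerates at $(\xi_*,w_*)$.}
For $0<\delta\le1$ and $a,b\in\C$, let
\[
G_\delta(a,b)=(4-\delta)|a-b|^2-(|a|^2-|b|^2)^2+\delta^3.
\]
This is nonnegative when $|a|,|b|\le1$. Indeed, $e=\big||a|-|b|\big|$ satisfies $e\le\min(1,|a-b|)$ and $|a|+|b|\le2-e$. Therefore
\[
G_\delta(a,b)\ge e^2\big(4-\delta-(2-e)^2\big)+\delta^3\ge e^2(3e-\delta)+\delta^3\ge0.
\]

Write $\xi_*=\sqrt{r_0/2}\,(u_*,v_*)$. For $\xi=\sqrt{r_0/2}\,(u,v)\in\Xi$, put $a=u_*^Tu$ and $b=v_*^Tv$. The matrix $N=(2/r_0)\diag(u_*u_*^T,-v_*v_*^T)$ satisfies $N[\xi]=|a|^2-|b|^2$. Take
\[
K=R(N+mI)+\begin{pmatrix}0&J\\J^T&0\end{pmatrix},\qquad m\in\R,\quad J\in\R^{2\times2}.
\]
The last matrix anticommutes with $R$, so $\langle R\xi,K\xi\rangle=N[\xi]+mr_0$ on $\Xi$.

We can choose $m$ and $J$ so that $w_K(\xi_*)=w_*$. Indeed, $m$ contributes $m(1+\gamma r_0)R\xi_*$ to $w_K(\xi_*)$. The matrix $J$ contributes $\sqrt{r_0/2}\,(Jv_*,J^Tu_*)$, which ranges over the orthogonal complement of $R\xi_*$ in $\R^4$. To see this, let $u_*^Tu'=v_*^Tv'=\tau$. Then $J=u'v_*^T+u_*v'^T-\tau u_*v_*^T$ gives $(Jv_*,J^Tu_*)=(u',v')$.

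Fix this $K$. Since $\|\xi\|^2$ is constant on $\Xi$, there is a real symmetric matrix $P_\delta$ such that, on $\Xi$,
\[
P_\delta[\xi]=\|K\xi\|^2+\gamma\big(m^2r_0^2+2mr_0N[\xi]+(4-\delta)|a-b|^2+\delta^3\big).
\]
By \eqref{eq:min}, the minimum of $H_{K,P_\delta}$ over $w$ is $\gamma G_\delta(a,b)\ge0$. Hence $H_{K,P_\delta}\in\cH$.

Let $u$ and $v$ be obtained by rotating $u_*$ and $v_*$ through the angles $\alpha+\beta$ and $\alpha-\beta$, and let $w=w_K(\xi)$. For $(\alpha,\beta)$ near $0$, this is an analytic surface in $Y$ through $(\xi_*,w_*)$, and it does not depend on $\delta$. Restrict \eqref{eq:analytic} to this surface. We obtain one finite-dimensional space $\mathcal V$ of real analytic functions on a disc around $0$ such that, for every $\delta\in(0,1]$, the function
\[
\begin{aligned}
\widehat G_\delta(\alpha,\beta)&:=G_\delta(\cos(\alpha+\beta),\cos(\alpha-\beta))\\
&\phantom{:}=4\sin^2\alpha\,\sin^2\beta\,(4-\delta-4\cos^2\alpha\cos^2\beta)+\delta^3
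\end{aligned}
\]
is a sum of squares of elements of $\mathcal V$.

\emph{Step 5: a Motzkin polynomial.}
As $\delta\to0$, uniformly on the unit disc,
\begin{equation}\label{eq:motzkin}
\delta^{-3}\widehat G_\delta(\sqrt\delta\alpha,\sqrt\delta\beta)\longrightarrow
\mathcal M(\alpha,\beta):=16\alpha^4\beta^2+16\alpha^2\beta^4-4\alpha^2\beta^2+1.
\end{equation}
Choose a basis $(\phi_i)$ of $\mathcal V$ adapted to the filtration by order of vanishing at $0$. The lowest homogeneous parts $p_i$ of the $\phi_i$ are then linearly independent. The functions
\[
\phi_i^\delta(\alpha,\beta)=\delta^{-(\deg p_i)/2}\phi_i(\sqrt\delta\alpha,\sqrt\delta\beta)
\]
converge to $p_i$ uniformly on the unit disc.

The left side of \eqref{eq:motzkin} equals $\sum_{i,j}Q^\delta_{ij}\phi_i^\delta\phi_j^\delta$ for some $Q^\delta\succeq0$. Integrate this identity over the unit disc. The Gram matrix of the $\phi_i^\delta$ has a positive definite limit, so $Q^\delta$ stays bounded. Along a convergent subsequence, we find that $\mathcal M$ is a sum of squares of polynomials.

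This is false, by Motzkin's argument \cite{Mot67}. The Newton polygon of $\mathcal M$ allows only the monomials $1,\alpha\beta,\alpha^2\beta,\alpha\beta^2$ in the squared polynomials. The coefficient of $\alpha^2\beta^2$ would then be nonnegative, whereas it equals $-4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nosdp}]
For $c=c_p$, the function $\psi(d)=2^{p/2}d^p$ has $\psi''>0$ on $(0,1]$. Moreover,
\[
c_p''(r)=-p\,2^{p/2}(1-r^2)^{p/2-2}\big(1-(p-1)r^2\big)
\]
is negative for small $r$. Proposition~\ref{prop:nosdp} settles $n=4$. The vectors of a transport plan lie in the ranges of $\rho$ and $\nu$. So the epigraph for $n=4$ is a linear section of the epigraph for any larger $n$, and linear sections of spectrahedral shadows are spectrahedral shadows.
\end{proof}

\begin{corollary}
The function $W_2^2$ is semidefinite representable if and only if $n\le3$. In particular, for each $n\ge4$ and each $t\ge2$, there are $\rho,\nu\in\cD(\C^n)$ with $W_2^2(\rho,\nu)_t<W_2^2(\rho,\nu)$.
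\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:exact} and~\ref{thm:nosdp}, and note that the value of \eqref{eq:mom} is a semidefinite representable function of $(\rho,\nu)$.
\end{proof}

\subsection{Classification of the representable costs}
\label{sec:class}

For $r\in[0,1]$, let $\mathcal Z_r$ be the set of matrices
\[
Z=\begin{pmatrix}\rho&C\\C^*&\nu\end{pmatrix}\succeq0\quad\text{with}\quad\Tr\rho=\Tr\nu=1,\quad\re\Tr C=r.
\]
The largest $r$ compatible with given $\rho,\nu$ is the root fidelity $\Fid(\rho,\nu)=\|\rho^{1/2}\nu^{1/2}\|_1$ \cite{Wat18}. The next lemma is an instance of the rank-one decomposition of Huang and Zhang \cite{HZ07}. The same argument, with one constraint fewer, appears in \cite[Theorem~1]{TP25}.

\begin{lemma}\label{lem:overlap}
If $Z\in\mathcal Z_r$, then its diagonal blocks admit a transport plan in which all overlaps are at least $r$.
\end{lemma}

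\begin{proof}
Write $Z=VV^*$, and let
\[
\Omega=\begin{pmatrix}I&0\\0&-I\end{pmatrix}+\mathrm i\begin{pmatrix}-rI&I\\I&-rI\end{pmatrix}.
\]
The matrix $V^*\Omega V$ has trace zero, so it is unitarily similar to a matrix with zero diagonal \cite{Fil69}. After multiplying $V$ on the right by a unitary, each column $(x_\ell,y_\ell)$ of $V$ therefore satisfies $\|x_\ell\|=\|y_\ell\|$ and $\re(x_\ell^*y_\ell)=r\|x_\ell\|^2$. Normalize the nonzero columns, and take $\omega_\ell=\|x_\ell\|^2$.
\end{proof}

Conversely, after adjusting phases, any plan gives an element of $\mathcal Z_r$ with $r$ equal to its average overlap. It follows that
\[
W_\infty(\rho,\nu)=\sqrt{2-2\Fid(\rho,\nu)^2}.
\]
So the infinite order is computed by a single semidefinite program of size $2n$.

We call a cost \emph{piecewise convex} if $[0,1]$ is a finite union of closed intervals on each of which it is convex.

\begin{theorem}\label{thm:class}
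Let $c$ be a semialgebraic cost. If $c$ is piecewise convex, then $T_c$ is semidefinite representable for every $n$. Otherwise, $T_c$ is not semidefinite representable for any $n\ge8$. In particular, $W_1$ is not semidefinite representable for $n\ge8$.
\end{theorem}

\begin{proof}
Let $c$ be convex on closed intervals $I_1,\dots,I_l$ that cover $[0,1]$. Let $C_j$ be the set of triples $(\rho,\nu,w)$ such that, for some $r\in I_j$, we have $c(r)\le w\le c(0)$ and $\rho,\nu$ are the diagonal blocks of an element of $\mathcal Z_r$. The conditions on $(r,w)$ define a convex semialgebraic planar set. By (F1), $C_j$ is a compact spectrahedral shadow.

By Lemma~\ref{lem:overlap} and monotonicity, $C_j\subset\epi T_c$. Every point $(\x\x^*,\y\y^*,c(|\x^*\y|))$ belongs to some $C_j$. Hence
\[
\epi T_c=\conv(C_1\cup\dots\cup C_l)+\R_{\ge0}(0,0,1),
\]
which is a spectrahedral shadow by (F1).

Now let $c$ not be piecewise convex. Since $c$ is semialgebraic, finitely many points cut $[0,1]$ into open intervals on which $c$ is analytic and $c''$ has constant sign. On one of them $c''<0$, and hence $c'<0$ by monotonicity. Fix $\mu$ in that interval, and put
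\[
\tilde c(r)=c(\mu r),\qquad\psi(d)=\tilde c(\sqrt{1-d^2}).
\]
The function $\psi$ is nondecreasing, with $\psi'(0)=0$ and $\psi''(0)=-\mu c'(\mu)>0$. Choose $d_1>0$ such that $\psi''>0$ on $[0,d_1]$. For small $d_0>0$, we have $\tilde c''(\sqrt{1-d_0^2})<0$ and $\psi(d_0)+\psi'(d_0)<\psi(d_1)$. Then \eqref{eq:tangent} holds on $[0,d_1]$ by strict convexity, and on $[d_1,1]$ by monotonicity. By Proposition~\ref{prop:nosdp}, $T_{\tilde c}$ is not representable for $n=4$.

Finally, the isometries $J_1\x=(\x,0)$ and $J_2\y=(\mu\y,\sqrt{1-\mu^2}\,\y)$ from $\C^4$ into $\C^8\subset\C^n$ satisfy
\[
T_{\tilde c}(\rho,\nu)=T_c(J_1\rho J_1^*,J_2\nu J_2^*).
\]
So $\epi T_{\tilde c}$ is a linear section of $\epi T_c$.
\end{proof}

\subsection{Computation in polynomial time}
\label{sec:poly}

The obstruction above does not come from computational hardness. As for systems of few quadratic equations \cite{Bar93}, dual feasibility can be reduced to a question in a fixed number of real variables. A block matrix of the type used in \eqref{eq:sentence} also appears in \cite{Mil26}.

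\begin{theorem}\label{thm:poly}
Fix a semialgebraic cost $c$ defined over $\mathbb Q$, for instance $c_p$ with $p$ rational. Given $\rho,\nu\in\cD(\C^n)$ with entries in $\mathbb Q(\mathrm i)$ and a rational $\eps\in(0,1)$, one can compute $T_c(\rho,\nu)$ within $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\end{theorem}

\begin{proof}
We may assume that $0\le c\le1$.

\emph{Testing dual feasibility.}
By Lemma~\ref{lem:overlap}, monotonicity and continuity, a pair $(\Lambda,\Gamma)$ is feasible in \eqref{eq:dual} if and only if
\[
\max_{Z\in\mathcal Z_r}\Tr(\diag(\Lambda,\Gamma)Z)\le c(r)\qquad\text{for all }r\in(0,1).
\]
Each of these semidefinite programs is strictly feasible: take diagonal blocks $I/n$ and $C=rI/n$. By strong duality, the condition is equivalent to
\begin{equation}\label{eq:sentence}
\begin{gathered}
\forall r\in(0,1)\ \ \exists\alpha,\beta,\tau\in\R:\\
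\begin{pmatrix}\alpha I-\Lambda&\tau I\\\tau I&\beta I-\Gamma\end{pmatrix}\succeq0,\qquad\alpha+\beta+2\tau r\le c(r).
\end{gathered}
\end{equation}
The matrix inequality says that the $2n$ elementary symmetric functions of the eigenvalues are nonnegative. These are polynomials of degree at most $2n$ in $(\alpha,\beta,\tau)$, and they can be computed in polynomial time by interpolation. Sentences over the reals with a fixed number of variables are decidable in polynomial time \cite{Ren92}. So feasibility of a rational pair can be tested exactly in polynomial time.

\emph{Regularizing the marginals.}
For $0<\delta<1$, let $\rho'=(1-\delta)\rho+\delta I/n$, and define $\nu'$ likewise. Convexity gives $T_c(\rho',\nu')\le T_c(\rho,\nu)+\delta$.

For the converse, take an optimal plan between $\rho'$ and $\nu'$. Put $\hat u_\ell=\rho^{1/2}\rho'^{-1/2}u_\ell$ and $\hat v_\ell=\nu^{1/2}\nu'^{-1/2}v_\ell$. Since $\rho$ and $\rho'$ commute,
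\[
\sum_\ell\omega_\ell\|\hat u_\ell-u_\ell\|^2=\|\rho^{1/2}-\rho'^{1/2}\|_F^2\le\|\rho-\rho'\|_1\le2\delta,
\]
and the same bound holds for the $\hat v_\ell$. Let $e=\delta^{1/3}$. Discard the indices for which one of the two vectors moves by more than $e$. Their total weight is at most $4e$. Replace each remaining triple by
\[
\big((1-e)^2\omega_\ell,\ \hat u_\ell/\|\hat u_\ell\|,\ \hat v_\ell/\|\hat v_\ell\|\big).
\]
The overlaps change by at most $4e$. The new marginals are dominated by $\rho$ and $\nu$, and the missing weight is at most $6e$. Completing the plan arbitrarily gives
\[
T_c(\rho,\nu)\le T_c(\rho',\nu')+6e+\max_{|r-r'|\le4e}|c(r)-c(r')|.
\]
As $c$ is H\"older continuous, some rational $\delta$ of bit length $O(1+\log(1/\eps))$ makes the two values differ by at most $\eps/2$.

\emph{Optimizing.}
Consider \eqref{eq:dual} for $(\rho',\nu')$. A feasible pair satisfies $\lambda_{\max}(\Lambda)+\lambda_{\max}(\Gamma)\le1$. After a shift $(\Lambda+\alpha I,\Gamma-\alpha I)$, we may assume that $\Lambda,\Gamma\preceq I/2$. Since $(0,0)$ is feasible, we may also assume that the objective is nonnegative, that is,
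\[
\Tr(\rho'(I/2-\Lambda))+\Tr(\nu'(I/2-\Gamma))\le1.
\]
Because $\rho',\nu'\succeq\delta I/n$, all entries of $\Lambda$ and $\Gamma$ then have modulus at most $2n/\delta$.

Adding this bound to the constraints gives a convex body with the same optimal value. It contains the unit Frobenius ball around $(-I,-I)$, and it has a polynomial-time membership test. Given such a test, an inner ball and an outer radius, the ellipsoid method optimizes a linear function in time polynomial in the encoding length and $\log(1/\eps)$ \cite[Section~4.3]{GLS88}.
\end{proof}

\section{Concluding examples and perspectives}
\label{sec:end}

\paragraph{A qubit example.}
For $\rho=\diag(3/4,1/4)$ and $\nu=I/2$, the value $0.13397$ is reported in \cite{CM25} at the orders $t=2,3,4$. Theorem~\ref{thm:exact} shows that every order gives the exact value. By the qubit formula $W_2^2=2-2\Fid^2$ of \cite{TP25}, this value is $1-\sqrt3/2$.

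\paragraph{A qutrit example.}
Let $\rho=\diag(1/2,1/2,0)$ and $\nu=\diag(1/2,0,1/2)$. In any plan, $|u_\ell^*v_\ell|^2$ is at most the squared modulus of the first entry of $u_\ell$, so its average is at most $1/2$. The pairs $(e_1,e_1)$ and $(e_2,e_3)$ of basis vectors attain this bound. Hence $W_2^2=1$, whereas $2-2\Fid^2=3/2$. For qutrits the fidelity formula fails and PPT states can be entangled, yet the relaxations of Theorem~\ref{thm:exact} remain exact.

\paragraph{Perspectives.}
The threshold in the dimension is sharp for $p=2$. We have not determined it for the other orders: our negative results start at $n=4$ for $1<p<\infty$, and at $n=8$ for $p=1$. It would be interesting to know whether Proposition~\ref{prop:frame} has a counterpart for other costs on qutrits.

Theorem~\ref{thm:nosdp} concerns formulations that are valid for all pairs of states. It does not describe the pairs for which a given relaxation is exact. Finally, Theorem~\ref{thm:poly} relies on the ellipsoid method and is not meant as a practical algorithm. Condition \eqref{eq:sentence} is a one-parameter family of matrix inequalities of size $2n$, so it is a natural starting point for a practical method, with Lemma~\ref{lem:overlap} providing the transport plans.

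\end{document}
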